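# Every Sparsity in One Run: A Case Study on Adapting by Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen pre-trained network can be adapted to a new task by learning a mask over its weights. Gao, Colombo and Wang (2021) learn the mask by SGD with two sigmoid temperatures. Their convergence theorem concerns one iterate, of uncontrolled sparsity. We strengthen it to a guarantee for all sparsity levels at once. With a quadratic density penalty and weight decay on the scores, one run of $T$ steps produces, for every target sparsity, a relaxed mask whose loss is within $O(G\sqrt d\,(\log T/T)^{2/5})$ of the best possible at that sparsity. Here $d$ is the number of weights and $G$ bounds the gradients. The bound holds with high probability and needs only the average loss to be convex. We prove that no stochastic first-order method has a better rate, even in the logarithm. We also prove that pruned connections must be recoverable, and that small-step runs without weight decay have relative error $\Omega(1/\log^2T)$.

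## 1 Introduction

Large pre-trained networks are usually adapted by changing their weights. *Adapting by pruning* (Gao et al., 2021) keeps the weights and learns which ones to switch off. Each weight has a real score, which a steep sigmoid turns into a mask entry. The scores are trained by SGD, with a flatter sigmoid in the backward pass. A penalty lowers the scores, and training stops when the requested sparsity is reached.

The main theorem of Gao et al. concerns training without the penalty. It compares the relaxed mask at a fixed time with the best relaxed mask of any sparsity. A user of the method needs more: the mask should be good *for the requested sparsity*, at the *random time* when that sparsity is reached. Since a gradual run passes through all sparsity levels, one may hope that it solves the problem at each of them.

In this paper, we show that a suitable run does so, and we determine how long it must be. Table 1 places the result among earlier guarantees.

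| Work | Object of the guarantee | Compared with |
|---|---|---|
| Gao et al. (2021) | one iterate, in expectation | unconstrained optimum |
| Liu and Zhou (2024) | last iterate of mirror descent | optimum of one fixed objective |
| Besbes et al. (2015) | time average, rate $T^{-1/3}$ | optima of objectives with bounded total drift |
| Giesen et al. (2012) | number of subproblems to solve | whole solution path |
| Ours | individual iterates, rate $(\log T/T)^{2/5}$ | optimum at every sparsity |

*Table 1: Guarantees for convex objectives. Ours has a matching lower bound on the number of stochastic gradients.*

Let $\mathcal L(v)$ be the training loss of a relaxed mask $v\in[0,1]^d$. Its *density* is $\bar v=d^{-1}\sum_jv_j$, and its sparsity is $1-\bar v$. The best trade-off between loss and size is the *frontier*
$$F(\kappa)=\min\{\mathcal L(v):v\in[0,1]^d,\ \bar v\le\kappa\},\qquad \kappa\in[0,1].$$
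No binary mask with at most $\kappa d$ ones has loss below $F(\kappa)$. The theorem of Gao et al. is about the single value $F(1)$.

**Contributions.** Firstly, we prove that one two-temperature run follows the whole frontier (§3). The constant in the bound is absolute: it depends neither on the temperatures nor on the size of the scores along the run. The main step shows that, under a quadratic density penalty, the *square root* of the optimality gap changes slowly with the penalty weight.

Secondly, we prove a matching lower bound for all algorithms (§4.1). Relative accuracy $\epsilon$ at every sparsity therefore costs $\Theta(\epsilon^{-5/2}\log(1/\epsilon))$ stochastic gradients, once $d\ge C\log(1/\epsilon)$.

Finally, we show what fails without connection recovery or weight decay (§4.2). The first of these results is a theoretical counterpart to an empirical finding of Gao et al. All proofs are in the Supplementary Material.

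## 2 Related Work

**Mask Learning and Pruning.** The two-temperature update appears in Colombo and Gao (2020) and Gao et al. (2021), and descends from BinaryConnect (Courbariaux et al., 2015). Li et al. (2017) analyse BinaryConnect through its averaged real-valued weights. Gradual pruning was popularised by Zhu and Gupta (2018). Lin et al. (2020) analyse pruning with recovery, with bounds that contain the pruning error as a separate term. None of these results compares a run with the frontier.

**Mirror Descent and Last Iterates.** Straight-through updates have been interpreted as mirror descent (Ajanthan et al., 2021), as has gradient descent after a change of variables (Amid and Warmuth, 2020; Ghai et al., 2022; Barakat et al., 2026). We use this viewpoint. Last-iterate bounds for a fixed convex objective are given by Shamir and Zhang (2013), Harvey et al. (2019), Zamani and Glineur (2025) and Liu and Zhou (2024). From the last two we borrow the device of a comparator that moves towards the iterates.

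**Solution Paths and Drifting Objectives.** A convex trade-off curve can be approximated to accuracy $\epsilon$ with $O(\epsilon^{-1/2})$ pieces (Rote, 1992; Giesen et al., 2012; Mairal and Yu, 2012). Solving one stochastic problem per piece and interpolating already suggests the exponent $5/2$. What we add is that the raw iterates of one run attain it, and that no sharing of work between pieces can improve it. We know of no earlier proof of either statement.

Dong et al. (2025) learn solution paths under smoothness and strong convexity, which we do not assume. For general convex objectives with bounded total drift, the optimal average tracking error is of order $T^{-1/3}$ (Besbes et al., 2015). Our penalty gives the drift enough structure to do better. The use of forgetting to track a moving optimum is classical (Herbster and Warmuth, 1998).

## 3 Our Method

Let $\ell(z;v)$ be the loss on example $z$ when the frozen weights are multiplied entrywise by $v$, and let
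$$\mathcal L(v)=|D_{train}|^{-1}\sum_{z\in D_{train}}\ell(z;v).$$
The task-specific layers are held fixed, as in the theorem of Gao et al. We define the update in §3.1, state the guarantee in §3.2, and extract binary masks in §3.3. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 3.1 Continuous Approximation

Let $\sigma$ be the logistic function and let $t_l>t_s>0$. At step $i$ the scores are $\theta_i\in\mathbb R^d$ and the relaxed mask is $v_i=\sigma(t_l\theta_i)$. We draw $z_i$ independently and uniformly from $D_{train}$ and set
$$\theta_{i+1}=(1-\mu)\Big[\theta_i-\alpha\big(\nabla_v\ell(z_i;v_i)+\gamma_i\mathbf 1\big)\odot t_s\sigma'(t_s\theta_i)\Big].\tag{1}$$
For $\mu=\gamma_i=0$, this is the update in the theorem of Gao et al., here with a constant step. It differs from their penalised update in two ways: the penalty passes through the same backward sigmoid as the loss, and there is a weight decay $\mu$. We take
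$$\gamma_i=\frac{G}{\sqrt d}\,a_i^2\,\bar v_i,\qquad a_i=\frac{i/T}{(1-i/T)^3},\qquad 1\le i<T.\tag{2}$$
Thus $\gamma_i\mathbf 1$ is the gradient of the penalty $\frac12G\sqrt d\,a_i^2\bar v^2$. A step costs one stochastic gradient and $O(d)$ further operations.

### 3.2 Convergence Analysis

**Assumption 1.** Each $\ell(z;\cdot)$ is differentiable on $[0,1]^d$ with $\|\nabla_v\ell(z;v)\|_2\le G$, and the average $\mathcal L$ is convex.

Gao et al. assume in addition that every $\ell(z;\cdot)$ is convex. We write $B\le G$ for a bound on the absolute entries of the sample gradients.

Given $T\ge3$ and $\delta\in(0,1)$, put
$$\Lambda=\log\frac T\delta,\quad \epsilon=\Big(\frac\Lambda T\Big)^{2/5},\quad N=\lceil T\sqrt\epsilon\rceil,\quad \eta=\frac\epsilon\Lambda,\quad \alpha=\frac{4\eta\sqrt d}{t_lt_sG},\quad\mu=\frac1N.\tag{3}$$
For $\kappa\in[0,1]$, let $\hat v_\kappa$ be the first of $v_{2N},\dots,v_T$ with density at most $\kappa$. If there is none, let $\hat v_\kappa=0$.

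**Theorem 1.** *Let Assumption 1 hold and let $2N\le T$. Run (1)–(3) with*
$$t_l\ge2t_s\max\{1,\eta B\sqrt d/G\},\qquad\|\theta_1\|_\infty\le1/t_l.$$
*With probability at least $1-\delta$, all of the following hold.*

1. *$\mathcal L(v_{2N})-F(1)\le CG\sqrt d\,\epsilon$.*
2. *$\mathcal L(v_i)-F(\bar v_i)\le CG\sqrt d\,\epsilon$ for every $i$ with $2N\le i\le T-CN$.*
3. *All target sparsities are solved simultaneously:*
$$\sup_{\kappa\in[0,1]}\big[\mathcal L(\hat v_\kappa)-F(\kappa)\big]\le CG\sqrt d\left(\frac{\log(T/\delta)}{T}\right)^{2/5}.$$

Since $\epsilon\le\sqrt{2\Lambda/N}$, part 1 is a conclusion of the kind stated by Gao et al., at the usual square-root rate. It is reached within a vanishing fraction of the run. Parts 2 and 3 are the improvement.

The temperature condition always holds when $t_l\ge2t_s\sqrt d$. It reduces to $t_l\ge2t_s$ when $B\le G/(\eta\sqrt d)$. There is no upper limit on $t_l$.

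The factor $G\sqrt d$ bounds the range of the loss, and some dependence on $d$ is unavoidable. The bound printed by Gao et al. has none, so it cannot hold as stated. To see this, take the single loss $\frac12G\sqrt d\,(\bar v-\frac14)^2$ and $\theta_1=0$. Fix $T$, $G$, the steps and the temperatures, and let $d\to\infty$. Each score moves by $O(d^{-1/2})$, so the error is $(\frac1{32}+o(1))G\sqrt d$, while their bound stays bounded.

### 3.3 One-Run Pruning Algorithm

> **Algorithm 1: Every sparsity in one run**
>
> **Inputs:** data $D_{train}$, temperatures $t_l,t_s$, scores $\theta_1$, parameters (3), a set of target densities.
>
> **Pruning:** for $i=1,\dots,T$:
> - If $i\ge2N$, set $\hat v_\kappa=v_i$ for each target $\kappa\ge\bar v_i$ that has no mask yet.
> - If $i<T$, compute $\theta_{i+1}$ from (1) and (2).
>
> **Output:** the masks $\hat v_\kappa$, with $\hat v_\kappa=0$ for targets never reached.

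Like the theorem it strengthens, Theorem 1 concerns relaxed masks. We make no claim about thresholding the scores at zero. Binary masks can instead be obtained by standard pivotal rounding (Deville and Tillé, 1998; Srinivasan, 2001), recalled in §B.

**Corollary 1.** *Suppose that the gradients of $\mathcal L$ span a space of dimension $q$. On the event of Theorem 1, rounding any $\hat v_\kappa$ gives $m_\kappa\in\{0,1\}^d$ with at most $\kappa d$ ones and*
$$\mathbb E_{\rm rounding}\,\mathcal L(m_\kappa)\le F(\kappa)+CG\sqrt d\,\epsilon+G\big(1+\sqrt{q/2}\big).$$

For a scalar predictor that is linear in the mask, $q\le|D_{train}|$. A term of order $G\sqrt q$ is needed in general: for $\mathcal L(v)=Gq^{-1/2}\sum_{j\le q}(v_j-\frac12)^2$, every binary mask has loss $F(1)+G\sqrt q/4$.

## 4 Lower Bounds

### 4.1 Main Results

Consider any algorithm, possibly randomised, that makes $T$ adaptive queries. A query is a point $v\in[0,1]^d$. The answer is the value and gradient of $\ell(z;\cdot)$ at $v$, for a fresh uniform example $z$. The algorithm then outputs a mask $\hat v_\kappa$ of density at most $\kappa$ for each $\kappa$. Its memory and computation are unrestricted.

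**Theorem 2.** *Let $T\ge C$ and $d\ge20\log T$. For every such algorithm there is a problem satisfying Assumption 1 on which, with probability at least $1/4$,*
$$\sup_\kappa\big[\mathcal L(\hat v_\kappa)-F(\kappa)\big]\ge cG\sqrt d\left(\frac{\log T}{T}\right)^{2/5}.$$
*If every $\ell(z;\cdot)$ is required to be convex, the same holds with $cG\sqrt d\,T^{-2/5}$ on the right.*

Theorem 1 with $\delta=1/T$ is therefore optimal up to a constant under Assumption 1. Under the stronger assumption of Gao et al., its exponent is optimal and a factor $(\log T)^{2/5}$ remains open.

### 4.2 Ablation Study

**Connection Recovery.** Gao et al. observed that accuracy falls when negative scores are forced to stay negative. The next result shows that this restriction can cost a constant fraction of the range of the loss, however long the run.

**Proposition 1.** *For $d\ge8$ there is a loss satisfying Assumption 1 with the following property. Let $v$ and $v'$ have densities at most $1/2$ and $3/8$, and losses within $cG\sqrt d$ of $F(1/2)$ and $F(3/8)$, respectively. Then $v_j<\frac12<v_j'$ for at least $d/30$ indices $j$.*

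**Weight Decay.** Allowing recovery is not enough. Without decay, each recovery must undo the accumulated history of the score.

**Theorem 3.** *For $d\ge8$ and $T\ge3$ there is a problem with one example, satisfying Assumption 1, with the following property. Run (1) for $T$ steps from $\theta_1=0$, with $t_l\ge2t_s$ and $\mu=0$. Allow any steps $\alpha_i\ge0$ and penalties $\gamma_i\ge0$, even adaptive ones. Suppose the density falls from at least $1/2$ to at most $1/4$ during a stretch on which*
$$\frac{\alpha_it_lt_sG}{\sqrt d}\Big(1+\frac{d\gamma_i^2}{G^2}\Big)\le\frac c{\log^2T}.$$
*Then some iterate in that stretch has $\mathcal L(v_i)-F(\bar v_i)\ge cG\sqrt d/\log^2T$.*

For fixed problem parameters and bounded penalties, the condition covers steps proportional to $i^{-1/2}$ after $O(\log^4T)$ iterations. It also covers constant steps that are polynomially small in $T$.

## 5 Conclusion

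We extended the convergence guarantee for adapting by pruning from one mask of unspecified sparsity to the whole sparsity–loss frontier. One run suffices, its rate $(\log T/T)^{2/5}$ is minimax optimal, and small-step runs need weight decay to reach any polynomial rate. The analysis assumes a convex average loss and fixed task-specific layers, so it does not cover BERT itself. Removing these assumptions remains open.

## References

- T. Ajanthan, K. Gupta, P. Torr, R. Hartley, P. Dokania. 2021. Mirror descent view for neural network quantization. *AISTATS*.
- E. Amid, M. Warmuth. 2020. Reparameterizing mirror descent as gradient descent. *NeurIPS*.
- A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, A. Varvitsiotis. 2026. Online learning on hidden-convex losses via algorithmic equivalence. arXiv:2605.26373.
- O. Besbes, Y. Gur, A. Zeevi. 2015. Non-stationary stochastic optimization. *Operations Research*.
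- N. Colombo, Y. Gao. 2020. Disentangling neural architectures and weights. arXiv:2009.05346.
- M. Courbariaux, Y. Bengio, J.-P. David. 2015. BinaryConnect. *NeurIPS*.
- J.-C. Deville, Y. Tillé. 1998. Unequal probability sampling without replacement through a splitting method. *Biometrika*.
- Q. Dong, P. Grigas, V. Gupta. 2025. Beyond discretization: Learning the optimal solution path. *AISTATS*.
- Y. Gao, N. Colombo, W. Wang. 2021. Adapting by pruning: A case study on BERT. arXiv:2105.03343.
- U. Ghai, Z. Lu, E. Hazan. 2022. Non-convex online learning via algorithmic equivalence. *NeurIPS*.
- J. Giesen, J. Müller, S. Laue, S. Swiercy. 2012. Approximating concavely parameterized optimization problems. *NeurIPS*.
- N. Harvey, C. Liaw, Y. Plan, S. Randhawa. 2019. Tight analyses for non-smooth stochastic gradient descent. *COLT*.
- M. Herbster, M. Warmuth. 1998. Tracking the best expert. *Machine Learning*.
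- E. Kaufmann, O. Cappé, A. Garivier. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- H. Li, S. De, Z. Xu, C. Studer, H. Samet, T. Goldstein. 2017. Training quantized nets: A deeper understanding. *NeurIPS*.
- T. Lin, S. Stich, L. Barba, D. Dmitriev, M. Jaggi. 2020. Dynamic model pruning with feedback. *ICLR*.
- Z. Liu, Z. Zhou. 2024. Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*.
- J. Mairal, B. Yu. 2012. Complexity analysis of the Lasso regularization path. *ICML*.
- G. Rote. 1992. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*.
- O. Shamir, T. Zhang. 2013. Stochastic gradient descent for non-smooth optimization. *ICML*.
- A. Srinivasan. 2001. Distributions on level-sets with applications to approximation algorithms. *FOCS*.
- M. Zamani, F. Glineur. 2025. Exact convergence rate of the last iterate in subgradient methods. *SIAM Journal on Optimization*.
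- M. Zhu, S. Gupta. 2018. To prune, or not to prune. *ICLR Workshop Track*.

---

# Supplementary Material

**Normalisation.** On $\mathbb R^d$ we use the inner product $\langle v,w\rangle=v^\top w/d$ and its norm $|\cdot|$. For a mask $v$, we have $\bar v=\langle\mathbf 1,v\rangle$ and $|v|\le\sqrt{\bar v}$. We divide all losses by $G\sqrt d$ and take gradients in this inner product.

The stochastic gradient becomes $g_i=\sqrt d\,\nabla_v\ell(z_i;v_i)/G$, with $|g_i|\le1$. The loss $\mathcal L$ is now 1-Lipschitz and varies by at most 1 on the cube. Put
$$\vartheta_i=t_l\theta_i,\qquad\rho=t_s/t_l\le\tfrac12,\qquad h(\vartheta)=\cosh^{-2}(\rho\vartheta/2),\qquad\lambda_i=\gamma_i\sqrt d/G.$$
Then $v_i=\sigma(\vartheta_i)$, and (1) reads
$$\vartheta_i^+=\vartheta_i-\eta(g_i+\lambda_i\mathbf 1)\odot h(\vartheta_i),\qquad\vartheta_{i+1}=(1-\mu)\vartheta_i^+.$$
We write $v_i^+=\sigma(\vartheta_i^+)$.

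## A Proof of Theorem 1

Here $\lambda_i=a_i^2\bar v_i$. Since $\Lambda=T\epsilon^{5/2}\ge1$, the choices (3) give
$$T\sqrt\epsilon\le N\le2T\sqrt\epsilon,\qquad \eta\le\epsilon,\qquad \tfrac12\eta\epsilon\le\mu\le\eta\epsilon,\qquad\mu\le\tfrac12.\tag{4}$$

Let $T_1=T-C_1N$, where the integer $C_1\ge30$ is an absolute constant chosen at the end of §A.3. Until then, no constant $C$ depends on $C_1$. If $T<(C_1+4)N$, then $\epsilon$ is bounded below by an absolute constant and the theorem is trivial. So assume $T\ge(C_1+4)N$.

Put $b_i=(1-i/T)^2$. Then $a_i^2\le b_i^{-3}$, and
$$b_i\ge C_1^2\epsilon,\qquad b_i\le b_j\le4b_i\qquad\text{for } i\le T_1,\ \ i-N\le j\le i.\tag{5}$$

### A.1 One step of the update

Let $\phi(\vartheta)=\int_0^\vartheta ds/h(s)$. Define $\psi$ and $R$ on $(0,1)$ by $\psi(\frac12)=R(\frac12)=0$ and
$$\psi'(\sigma(\vartheta))=\phi(\vartheta),\qquad R'(\sigma(\vartheta))=\vartheta\phi'(\vartheta).$$
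Since $\phi'\ge1$ and $\sigma'\le\frac14$, we have $\psi''\ge4$. Since $(\vartheta\phi'-\phi)'=\vartheta\phi''\ge0$, the function $R-\psi$ is convex. Both $\psi$ and $R-\psi$ are minimised at $\frac12$. Using $\phi'\le e^{|\vartheta|/2}$ and $\sigma'\le e^{-|\vartheta|}$, we get
$$0\le\psi\le R\le\int_0^\infty\vartheta e^{-\vartheta/2}\,d\vartheta=4.$$

Extend $\psi$ and $R$ to $[0,1]$ by continuity, and to vectors by averaging over coordinates. Let
$$D(w,v)=\psi(w)-\psi(v)-\langle\nabla\psi(v),w-v\rangle\ge2|w-v|^2.$$
The initialisation gives $D(w,v_1)\le4+\phi(1)\le6$ for every mask $w$. In one coordinate,
$$\partial_\vartheta D(w,\sigma(\vartheta))=(\sigma(\vartheta)-w)/h(\vartheta).\tag{6}$$

**Lemma 1.** *For every mask $w$,*
$$D(w,v_{i+1})\le(1-\mu)D(w,v_i^+)+\mu\big(R(w)-R(v_{i+1})\big),\tag{7}$$
$$\bar v_{i+1}\le3\bar v_i+2\epsilon^2.\tag{8}$$
*If $\eta\lambda_i\le1$, then also*
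$$D(w,v_i^+)\le D(w,v_i)-\eta\langle g_i+\lambda_i\mathbf 1,v_i-w\rangle+\eta^2\big[7+16\lambda_i^2(\bar v_i+\bar w)\big],\tag{9}$$
$$|v_{i+1}-v_i|\le\eta/2+2\eta\lambda_i\sqrt{\bar v_i}+\mu.\tag{10}$$

*Proof.* We work in one coordinate and drop the indices.

For (7), let $v(s)=\sigma(e^{-s}\vartheta^+)$ and $E(s)=D(w,v(s))$ for $0\le s\le s_1$, where $e^{-s_1}=1-\mu$. By (6) and the convexity of $R-\psi$,
$$E'(s)=R'(v(s))(w-v(s))\le R(w)-R(v(s))-E(s).$$
As $v(s)$ moves towards $\frac12$, we have $R(v(s))\ge R(v(s_1))$. Integrating gives (7).

The decay changes a mask entry by at most $\mu|\vartheta^+|e^{-|\vartheta^+|/2}\le\mu$. Also $v^+\le\sigma(\vartheta+\eta|g|)$. This is at most $3v$ if $\eta|g|\le1$, and at most $1\le\eta^2g^2$ otherwise. Averaging and using (4) gives (8).

For (9), let $\xi=\eta(g+\lambda)$. The temperature condition and $\eta\lambda\le1$ give $\rho|\xi|\le1$. For $s\in[0,1]$ put $\vartheta_s=\vartheta-s\xi h(\vartheta)$ and $Q_s=h(\vartheta)/h(\vartheta_s)$. Since $h\le1$ and $|(\log h)'|\le\rho$,
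$$Q_s\le3,\qquad|Q_s-1|\le e^{\rho|\xi|}-1\le2\rho|\xi|\le|\xi|.\tag{11}$$
By (6),
$$D(w,v^+)-D(w,v)=-\xi\int_0^1(\sigma(\vartheta_s)-w)Q_s\,ds\le-\xi(v-w)+3|\xi|\max_s|\sigma(\vartheta_s)-v|+\xi^2|v-w|.$$
There are two cases.

- If $|g|\ge\lambda$, then $|\xi|\le2\eta|g|$ and $|\sigma(\vartheta_s)-v|\le|\xi|/4$. The last two terms sum to at most $7\eta^2g^2$.
- If $|g|<\lambda$, then $0\le\xi\le2\eta\lambda$. The score decreases and $\sigma'\le\sigma$, so $|\sigma(\vartheta_s)-v|\le\xi v$. The last two terms sum to at most $16\eta^2\lambda^2(v+w)$.

Averaging proves (9). In both cases $|v^+-v|\le\eta|g|/2+2\eta\lambda v$. Taking norms and adding the effect of the decay proves (10). ∎

### A.2 How the objective drifts

Let $\nu=\mu/\eta\le\epsilon$, and define on the cube the convex functions
$$\Phi_i(v)=\mathcal L(v)+\tfrac12a_i^2\bar v^2+\nu R(v),\qquad\Delta_i=\Phi_i-\min\Phi_i.$$

**Lemma 2.** *If $i\le T_1$ and $\Delta_i(v)+4\epsilon\le b_i$, then $\bar v\le16b_i^2$. In particular, this holds for a minimiser of $\Phi_i$.*

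*Proof.* If $i\le T/2$, then $16b_i^2\ge1$. Otherwise $a_i^2\ge1/(4b_i^3)$, and $\Phi_i(v)\le\Phi_i(0)+\Delta_i(v)$ gives $\bar v^2/(8b_i^3)\le\sqrt{\bar v}+b_i$. The ratio $\chi=\bar v/b_i^2$ then satisfies $\chi^2\le8\sqrt\chi+8$, so $\chi\le16$. The last claim follows from (5). ∎

**Lemma 3.** *For $1\le i<T_1$ and every mask $v$,*
$$\sqrt{\Delta_i(v)}\le\sqrt{\Delta_{i+1}(v)}+C/T.\tag{12}$$
*If also $i\ge N$, then*
$$\Delta_{i+1}(v)\le(1+C/N)\Delta_i(v)+C\epsilon/N.\tag{13}$$

*Proof.* Let $(a,a')$ be $(a_i,a_{i+1})$ in either order, with corresponding gaps $\Delta,\Delta'$. Put $f=\mathcal L+\nu R$, and let $w$ minimise $f(v)+\frac12a^2\bar v^2$. First-order optimality gives
$$E(v):=f(v)-f(w)+a^2\bar w(\bar v-\bar w)\ge0,$$
and $\Delta(v)=E(v)+\frac12a^2(\bar v-\bar w)^2$.

Completing the square shows that $f(v)+\frac12a'^2\bar v^2$ differs by a constant from
$$E(v)+\frac12\Big(a'(\bar v-\bar w)+\frac{a'^2-a^2}{a'}\,\bar w\Big)^2.$$
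This function is nonnegative on the cube, so it bounds $\Delta'(v)$ from above. The triangle inequality in $\mathbb R^2$ yields
$$\sqrt{\Delta'(v)}\le\max\{1,a'/a\}\sqrt{\Delta(v)}+\bar w\,|a'^2-a^2|/a'.\tag{14}$$

By Lemma 2, $\bar w\le16b_i^2$. The derivative of $s/(1-s)^3$ is at most $3/(1-s)^4$, so $|a'-a|\le3/(Tb_{i+1}^2)$. Moreover,
$$\frac{a_{i+1}}{a_i}=\Big(1+\frac1i\Big)\Big(1+\frac1{T-i-1}\Big)^3\le16.$$
With (5), the last term of (14) is therefore at most $C/T$. Taking $a'=a_i$ proves (12).

For $i\ge N$, the ratio $a_{i+1}/a_i$ is at most $(1+1/N)^4$. Take $a'=a_{i+1}$ and square (14), using $(x+y)^2\le(1+1/N)x^2+(1+N)y^2$. Since $N/T^2\le4\epsilon/N$, this proves (13). ∎

### A.3 All iterates have a small gap

We show that, with probability at least $1-\delta$,
$$\Delta_n(v_n)\le C_2\epsilon\quad(2N\le n\le T_1),\qquad\bar v_n\le16b_n^2\quad(1\le n\le T_1),\tag{15}$$
where $C_2$ is an absolute constant.

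**Comparators.** Fix $n\in[2N,T_1]$ and let $n_0=n-N$. Let $w_0$ minimise $\Phi_n$. Set
$$p_i=0\quad(i\le n_0),\qquad p_i=\frac1{n-i+2}\quad(n_0<i\le n+1).$$
For $1\le i\le n$, define
$$w_i=(1-p_i)w_{i-1}+p_iv_i,\qquad r_i=|v_i-w_{i-1}|,\qquad X_i=\langle\nabla\mathcal L(v_i)-g_i,\,v_i-w_{i-1}\rangle.$$

**The good event.** Both $v_i$ and $w_{i-1}$ are determined before $z_i$ is drawn. Given the past, $X_i$ is centred and lies in an interval of length $2r_i$. Hoeffding's lemma gives $\mathbb E[e^{sX_i}\mid\text{past}]\le e^{s^2r_i^2/2}$ for all real $s$. Define
$$Y=\sum_{i\le n_0}(1-\mu/2)^{n_0-i}\big[(1-\mu)\eta X_i-\mu r_i^2\big],\qquad M_i=p_iX_i-2p_i^2r_i^2/\eta.$$

By (4), $\Lambda\eta^2\le2\mu$, so $\mathbb Ee^{\Lambda Y}\le1$. Also, $\exp(\eta^{-1}\sum_{i\le j}M_i)$ is a nonnegative supermartingale in $j$ starting at 1. By Ville's inequality, it ever exceeds a level $x$ with probability at most $1/x$. Hence
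$$Y\le2,\qquad\max_{j\le n}\sum_{i\le j}M_i\le2\epsilon\tag{16}$$
hold except with probability $2e^{-2\Lambda}$.

By a union bound, (16) holds for all $n$ except with probability $2Te^{-2\Lambda}\le\delta$. We work on this event and prove (15) by induction on $n$. For $n<2N$ the density bound is trivial, because $n\le T/2$.

**The basic inequality.** Let $n\ge2N$, and suppose the density bound holds at all earlier times. By (8) and (5), $\bar v_i\le800b_i^2$ for all $i\le n$. Thus $\lambda_i\le800/b_i$ and $\eta\lambda_i\le800/C_1^2\le1$.

Each $w_i$ is a convex combination of $w_0$ and iterates $v_j$ with $i-N\le j\le i$. Lemma 2 and (5) therefore give $\bar w_i\le Cb_i^2$. So the last term of (9), with $w=w_i$, is at most $C\eta^2$.

Write
$$D_i=D(w_{i-1},v_i),\qquad D_i^+=D(w_i,v_i^+),\qquad H_i=D_i+\mu\big(R(v_i)-R(w_{i-1})\big).$$
Inequality (7) says that $H_{i+1}\le(1-\mu)D_i^+$. Since $D(\cdot,v_i)$ is 4-strongly convex and vanishes at $v_i$,
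$$D(w_i,v_i)\le(1-p_i)(D_i-2p_ir_i^2).$$

Next, $v_i-w_i=(1-p_i)(v_i-w_{i-1})$. The vector $\nabla\mathcal L(v_i)+\lambda_i\mathbf 1$ is the gradient at $v_i$ of the convex function $\Phi_i-\nu R$. Substituting these facts in (9) gives
$$D_i^+\le(1-p_i)\Big[H_i-\eta\big(\Delta_i(v_i)-\Delta_i(w_{i-1})\big)+\eta X_i-2p_ir_i^2\Big]+C\eta^2.\tag{17}$$

**Steps $i\le n_0$.** Here $w_i=w_0$. Combine (17) and (7), using $0\le R\le4$, $\eta^2\le2\mu$ and $D_i\ge2r_i^2$:
$$D_{i+1}\le(1-\mu/2)D_i+\big[(1-\mu)\eta X_i-\mu r_i^2\big]+\eta\Delta_i(w_0)+C\mu.$$
Since $\Delta_n(w_0)=0$, iterating (12) gives $\Delta_i(w_0)\le C(n-i)^2/T^2$ for all $i\le n$. Unrolling the recursion and using (4) and (16),
$$D_{n_0+1}\le6+Y+C\eta N^3/T^2+C\le C.$$
As $p_{n_0+1}/\eta\le\mu/\eta\le\epsilon$, it follows that
$$p_{n_0+1}H_{n_0+1}/\eta+\Delta_{n_0+1}(w_0)\le C\epsilon.\tag{18}$$

**Steps $n_0<i\le n$.** Define
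$$Z_i=p_{i+1}D_i^+/\eta+(1-p_i)\Delta_i(w_{i-1})+p_i\Delta_i(v_i)\ge0.$$
Multiply (17) by $p_{i+1}/\eta$ and use $p_{i+1}(1-p_i)=p_i$. This gives
$$Z_i\le p_iH_i/\eta+\Delta_i(w_{i-1})+M_i+C\eta p_{i+1}.$$

For $i=n_0+1$, the first two terms are bounded by (18). For larger $i$, we have $H_i\le D_{i-1}^+$, and convexity of $\Delta_{i-1}$ gives
$$p_iD_{i-1}^+/\eta+\Delta_{i-1}(w_{i-1})\le Z_{i-1}.$$
With (13), we obtain
$$Z_i\le(1+C/N)Z_{i-1}+C\epsilon/N+M_i+C\eta p_{i+1}.$$

Sum these inequalities, using (16) and $\eta\sum_{i=n_0+1}^np_{i+1}\le\eta(1+\log N)\le2\epsilon$. For $n_0<j\le n$,
$$Z_j\le C\epsilon+\frac CN\sum_{n_0<i<j}Z_i.$$
There are $N$ such indices, so $Z_n\le C\epsilon(1+C/N)^N\le Ce^C\epsilon$. Since $p_n=\frac12$, we conclude that $\Delta_n(v_n)\le2Z_n\le C_2\epsilon$, with $C_2$ independent of $C_1$.

Now choose $C_1\ge30$ with $C_1^2\ge C_2+4$. Lemma 2 and (5) give $\bar v_n\le16b_n^2$, which completes the induction.

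### A.4 From gaps to the frontier

For $2N\le i\le T_1$ and every mask $w$, (15) gives
$$\mathcal L(v_i)-\mathcal L(w)\le(C_2+4)\epsilon+\tfrac12a_i^2(\bar w^2-\bar v_i^2).$$
Part 1 follows because $a_{2N}\le32\sqrt\epsilon$. Part 2 follows by taking $\bar w\le\bar v_i$.

For part 3, let $\tau$ be the index at which $\hat v_\kappa$ is taken, with $\tau=\infty$ if there is none.

- If $\tau=2N$, use part 1 and $F(1)\le F(\kappa)$.
- If $2N<\tau\le T_1$, then $\bar v_{\tau-1}>\kappa$, so part 2 gives $\mathcal L(v_{\tau-1})\le F(\kappa)+C\epsilon$. By (15), $\lambda_{\tau-1}\sqrt{\bar v_{\tau-1}}\le64$. So (10) gives $|v_\tau-v_{\tau-1}|\le C\epsilon$, and $\mathcal L$ is 1-Lipschitz.
- If $\tau>T_1$, then $\kappa<\bar v_{T_1}\le16(C_1N/T)^4\le C\epsilon^2$. Any two masks of density at most $\kappa$ are within distance $2\sqrt\kappa\le C\epsilon$, and so are their losses.

Multiplying by $G\sqrt d$ proves Theorem 1. ∎

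## B Proof of Corollary 1

This section uses the original units. Start from $v=\hat v_\kappa$. While two entries $j,k$ are fractional, move along $e_j-e_k$ to one of the two endpoints of that line in the cube. Choose the probabilities so that the move has mean zero.

Each move preserves the sum of the entries and makes another entry binary. Let $m'$ be the final vector. Round down its remaining fractional entry, if any, to get $m_\kappa$, which has at most $\kappa d$ ones.

Let $P$ be the orthogonal projection onto the span of the gradients of $\mathcal L$. The moves are martingale differences, and $\|P(e_j-e_k)\|_2^2\le2(P_{jj}+P_{kk})$. Hence
$$\mathbb E\|P(m'-v)\|_2^2\le2\sum_jP_{jj}\operatorname{Var}(m_j')\le q/2.$$
Finally, $\mathcal L(m_\kappa)\le\mathcal L(v)+G\|P(m'-v)\|_2+G$. Take expectations and apply Theorem 1. ∎

## C A Family of Hard Losses

Let $d\ge4k$ and $d_0=\lfloor d/(4k)\rfloor\ge d/(8k)$. Choose disjoint blocks $A_1,A_1',\dots,A_k,A_k'$ of $d_0$ coordinates each. For a mask $v$, let $x=\bar v$, and let $y_l$ be the mean of $v$ on $A_l$ minus its mean on $A_l'$. We use the normalised inner product on $\mathbb R^k$ too. The linear map $v\mapsto y$ is then 4-Lipschitz.

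Every $(x,y)\in[\frac14,\frac12]\times[-1,1]^k$ is attained. Indeed, set the blocks to $(1\pm y_l)/2$, which contributes density at most $\frac14$. Then adjust the other coordinates, of which there are at least $d/2$.

Take an integer $J\ge1$ and a $C^2$ curve $\zeta:\mathbb R\to\mathbb R^k$ with $|\zeta|,|\zeta'|,|\zeta''|\le200$. Take also a smooth $\Pi:\mathbb R^k\to\mathbb R$ whose value, gradient and Hessian have norm at most $\frac12$. Put $\varepsilon=c_0/J^2$ and
$$f(x,y)=(2-x)^2+\varepsilon\Big[\tfrac12|y-\zeta(4Jx-J)|^2+\Pi(y)\Big].\tag{19}$$

The second derivative of $f$ in direction $(\dot x,\dot y)$ is
$$2\dot x^2+\varepsilon\big[|\dot y-4J\dot x\zeta'|^2-16J^2\dot x^2\langle y-\zeta,\zeta''\rangle+\nabla^2\Pi(\dot y,\dot y)\big].$$
Using $|a-b|^2\ge\frac12|a|^2-|b|^2$, this is at least $(2-Cc_0)\dot x^2$ on $[0,1]\times[-1,1]^k$. Also $\partial_xf\le-2+Cc_0$ there. Fix a rational $c_0\le1/20$ small enough that $f$ is convex and decreasing in $x$.

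All sample losses below have gradients in $v$ bounded by an absolute constant $C_f$. We divide them by $C_f$, so that $\mathcal L=f/C_f$. For $\kappa\in[\frac14,\frac12]$ and $\bar v\le\kappa$, monotonicity and attainability give
$$\mathcal L(v)-F(\kappa)\ge\frac1{C_f}\Big[f(\kappa,y(v))-\min_{y\in[-1,1]^k}f(\kappa,y)\Big].\tag{20}$$

## D Proof of Theorem 2

We hide one sign at each of $J$ densities. The optimal masks for these densities are far apart, so a query carries information about at most one sign.

**Construction.** Let $k=\lceil4\log T\rceil$. Take $J=\lceil(T/\log T)^{1/5}\rceil$ for the first claim and $J=\lceil T^{1/5}\rceil$ for the second.

By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}\le1/J$ of the discrete cube. We can therefore greedily choose $\zeta_1,\dots,\zeta_J\in\{\pm\frac12\}^k$ with $|\zeta_j-\zeta_{j'}|\ge\frac12$ for $j\ne j'$. For $s\in[0,1]$ and $1\le j<J$, set
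$$\zeta(j+s)=\zeta_j+(6s^5-15s^4+10s^3)(\zeta_{j+1}-\zeta_j),$$
and extend $\zeta$ by constants outside $[1,J]$.

Fix a smooth $\chi$ that equals 1 on $[0,\frac1{64}]$ and 0 on $[\frac1{25},\infty)$. Let
$$\varphi_j(y)=\beta\langle\mathbf 1,y-\zeta_j\rangle\,\chi(|y-\zeta_j|^2).$$
For a small absolute $\beta\le\frac1{10}$, its value, gradient and Hessian have norm at most $\frac12$. The supports lie in the disjoint balls $U_j=\{y:|y-\zeta_j|<\frac14\}$. For $\omega\in\{\pm1\}^J$, let $f_\omega$ be (19) with $\Pi=\sum_j\omega_j\varphi_j$.

Let $\kappa_j=\frac14+\frac j{4J}$. The function $f_\omega(\kappa_j,\cdot)$ is $\frac\varepsilon2$-strongly convex, with minimiser $\zeta_j-\beta\omega_j\mathbf 1\in[-1,1]^k$. By (20), an error below $\varepsilon\beta^2/(4C_f)$ at $\kappa_j$ forces
$$\hat\omega_j:=\operatorname{sign}\langle\mathbf 1,\zeta_j-y(\hat v_{\kappa_j})\rangle=\omega_j.$$
Since $\varepsilon=c_0/J^2$, it suffices to find a problem on which $\hat\omega\ne\omega$ with probability at least $\frac14$.

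**Samples for the first claim.** Let $z\in\{\pm1\}^J$ have independent entries with means $\varepsilon\omega_j$, and set
$$C_f\,\ell(z;v)=(2-x)^2+\tfrac\varepsilon2|y-\zeta(4Jx-J)|^2+\sum_jz_j\varphi_j(y).$$
The mean is $f_\omega$. The probabilities are rational, so the law of $z$ is uniform on a finite data set with repetitions.

Flipping $\omega_j$ changes the law of an answer only if the query has $y\in U_j$. In that case the answer is a function of $z_j$. The Kullback–Leibler divergence is then at most $\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le I:=4\varepsilon^2$.

**Samples for the second claim.** For now, let $(z_0,z)$ be standard Gaussian in $\mathbb R^{1+k}$, and set
$$C_f\,\ell=f_\omega(x,y)+z_0+\langle z,y\rangle.$$
Each sample loss is convex. An answer is determined by $\partial_xf_\omega$, which does not depend on $\omega$, and by the Gaussian vector
$$\big(f_\omega-\langle\nabla_yf_\omega,y\rangle+z_0,\ \ \nabla_yf_\omega+z\big).$$
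Flipping $\omega_j$ shifts its mean only if $y\in U_j$. The shift has squared Euclidean length at most $4\varepsilon^2+k\varepsilon^2$. So the divergence is at most $I:=3k\varepsilon^2$.

**Recovering all signs.** We use a change of measure, as in Kaufmann et al. (2016). In either model, let $P_\omega$ be the law of the run. Let $\omega^j$ be $\omega$ with sign $j$ flipped, and let $N_j$ count the queries with $y\in U_j$.

Suppose that $P_\omega(\hat\omega=\omega)\ge\frac12$ for all $\omega$. The chain rule and data processing give
$$I\,\mathbb E_\omega N_j\ge\mathrm{KL}(P_\omega\|P_{\omega^j})\ge\frac12\log\frac1{P_{\omega^j}(\hat\omega=\omega)}-\log2.$$
The average of $P_{\omega^j}(\hat\omega=\omega)$ over $\omega$ and $j$ equals the average of $P_\omega(\hat\omega=\omega^j)$, which is at most $1/J$. Since $\sum_jN_j\le T$, Jensen's inequality gives
$$IT/J\ge\tfrac12\log J-\log2\ge\tfrac1{20}\log T$$
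for large $T$. In both models, however, $IT/J\le15c_0^2\log T<\frac1{20}\log T$. Hence some $\omega$ has failure probability above $\frac12$. This proves the first claim.

**A finite data set for the second claim.** Gaussian concentration gives $\Pr(|z|>2)\le e^{-k/2}\le T^{-2}$. Draw $T^3$ independent copies of $(z_0,z)$ conditioned on $|z|\le2$, and let the data set consist of these and their negatives. Its sample gradients are bounded, and its average loss is exactly $f_\omega/C_f$.

Among $T$ uniform draws, some pair is used twice with probability at most $1/T$. Averaged over the data set, the draws are thus within total variation $2/T\le\frac14$ of independent Gaussians. So some fixed data set has failure probability at least $\frac14$. ∎

## E Proofs for the Ablation Study

Use (19) as the only sample loss, with $k=2$, $\Pi=0$ and
$$\zeta(u)=20\big(\cos(\pi u+\tfrac\pi4),\ \sin(\pi u+\tfrac\pi4)\big).$$
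In this section $\zeta_l$ denotes entry $l$ of $\zeta$. If $|u-j|\le\frac1{12}$ for an integer $j$, both entries of $(-1)^j\zeta(u)$ are at least 10.

For $a\ge2$ and $y\le1$, we have $(y-a)^2-(1-a)^2\ge2(1-y)$. So, with $\zeta$ evaluated at $4J\kappa-J$, (20) gives
$$\mathcal L(v)-F(\kappa)\ge\frac{\varepsilon}{2C_f}\,(1-y_l\operatorname{sign}\zeta_l)\qquad\text{whenever }|\zeta_l|\ge2.\tag{21}$$

**Proof of Proposition 1.** Take $J=2$, so that $\kappa=\frac12$ and $\kappa=\frac38$ correspond to $u=2$ and $u=1$. If both errors are below $\varepsilon/(20C_f)$, then (21) gives $y_1(v)>0.9$ and $y_1(v')<-0.9$. On the block $A_1'$, the mean of $v$ is therefore below $0.1$ and the mean of $v'$ is above $0.9$. By Markov's inequality, at least $0.6d_0\ge d/30$ of its entries satisfy $v_j<\frac12<v_j'$. ∎

**Proof of Theorem 3.** Take $J=\lceil\log_2T\rceil+3$ and let $\eta_i=\alpha_it_lt_sG/(4\sqrt d)$. The hypothesis gives $\eta_i(1+\lambda_i^2)\le c'\varepsilon$ on the stretch, where $c'$ can be made as small as needed by the choice of $c$.

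Restrict attention to the iterates strictly between the first time with $\bar v_i\le\frac14$ and the last earlier time with $\bar v_i\ge\frac12$, both taken within the stretch. Suppose that all these iterates satisfy $\mathcal L(v_i)-F(\bar v_i)<\varepsilon/(4C_f)$.

By symmetry, the scores are constant on each block. For $l=1,2$, let $W_l$ be the value of $\phi(\vartheta)$ on $A_l$ minus its value on $A_l'$. Evaluate $\zeta$ at $u_i=4J\bar v_i-J$. If $|\zeta_l|\ge2$, then (21) gives $y_l\operatorname{sign}\zeta_l>\frac12$. Since $\phi'\ge1$ and $\sigma'\le\frac14$,
$$W_l\operatorname{sign}\zeta_l>2\qquad\text{whenever }|\zeta_l|\ge2.\tag{22}$$

The entries of $g_i$ are bounded by an absolute constant, so (11) applies. It shows that one step changes $\phi(\vartheta)$ by $-\xi$, up to an error $\xi^2\le C\eta_i^2(1+\lambda_i^2)$. The terms involving $\lambda_i$ and $\partial_xf$ are the same on both blocks and cancel in $W_l$. With $\varepsilon'=d\varepsilon/(d_0C_f)$ and $c'$ small, the increment of $W_l$ is therefore
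$$\eta_i\varepsilon'(\zeta_l-y_l+e_l),\qquad|e_l|\le1.$$

By (22), $|W_l|$ grows by at least $\eta_i\varepsilon'(|\zeta_l|-2)$ if $|\zeta_l|\ge2$. Otherwise it falls by at most $4\eta_i\varepsilon'$. So in one step $\|W\|_1$ grows by at least $\eta_i\varepsilon'(\|\zeta\|_1-12)$, while $W$ moves by at most $\eta_i\varepsilon'(\|\zeta\|_1+4)$ in $\ell_1$.

Since $\|\zeta\|_1\ge20$, any earlier value $W$ and later value $W'$ satisfy
$$\|W'-W\|_1\le3\big(\|W'\|_1-\|W\|_1\big).$$
If they lie in opposite quadrants, the left side equals $\|W'\|_1+\|W\|_1$, and so $\|W'\|_1\ge2\|W\|_1$.

One step changes the density by at most $\eta_i(1+\lambda_i)/4$, and hence changes $u_i$ by at most $\frac1{12}$. So $u_i$ passes within $\frac1{12}$ of $J-1,J-2,\dots,1$, in that order. By (22), at these times $W$ alternates between opposite quadrants, starting with $\|W\|_1>4$.

Thus $\|W\|_1$ grows by at least $4(2^{J-2}-1)>T$. For small $c'$, each of the at most $T$ steps changes it by at most 1, a contradiction. Some iterate therefore has error at least $\varepsilon/(4C_f)\ge c/\log^2T$. ∎
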